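# ON THE DIMENSION AND THE SHARP ORDER OF SENSITIVITY OF CONVEX BORWEIN PERTURBATION MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional parametric vector optimization problems whose feasible set map in objective space is cone-convex and compact-valued. No smoothness is assumed. The Borwein efficient frontier always has an integer Hausdorff dimension $q$, and this dimension governs its sensitivity, whatever the number of objectives. For almost every parameter and every $\beta\in(1,2]$, consider the frontier points at which some supporting weighted optimal value has no first-order expansion with remainder of order $\beta$. They form a set of dimension at most $q+2-4/\beta$, which is empty when this number is not positive. For each $q\ge1$, a single problem attains all the positive bounds. We also prove that, for almost every parameter and almost every frontier point, the second-order radial-asymptotic derivative of the frontier, taken one scale at a time, is the Borwein frontier of the derivative of the profile map. For frontiers of less than maximal dimension, this formula is stated for trade-offs in a compact set, and an example shows that the restriction cannot be dropped.

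**Mathematics Subject Classification.** 90C29, 90C31, 49J53, 26B25, 28A78.

**Keywords.** Parametric vector optimization, Borwein efficient perturbation map, radial-asymptotic derivative, Alexandrov theorem, Hausdorff dimension.

## 1. Introduction

Sensitivity analysis in vector optimization asks how the efficient frontier moves with a parameter. The primal approach goes back to Tanino [21], and convex problems were treated by Tanino [22] and Shi [20]. Proto-differentiability, introduced by Rockafellar [17], was established for frontier maps in [11], and semi-differentiability in [13]. In [23, 24], Tung studied the second-order radial-asymptotic derivative and second-order proto-differentiability. Recently, Bao and Cao [2] obtained second-order formulas under recession conditions and uniform Henig efficiency. These results concern a given point at which qualification conditions are imposed.

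Our starting point is the work of Pham and Nguyen [16]. Their Theorem 3.6 states that the second-order radial-asymptotic derivative of the Borwein frontier map is the Borwein frontier of the derivative of the feasible set map. It assumes that every feasible set in objective space is totally ordered, so that the frontier is a single point. Their derivative uses increments of size $t_nr_n$, which include every scale between $t_n$ and $t_n^2$. Two questions follow. What remains of the formula when the frontier has positive dimension? At which of the intermediate scales does the frontier still move regularly?

For a scalar convex problem, Alexandrov's theorem answers both: the optimal value is twice differentiable at almost every parameter. For set-valued maps, Daniilidis and Quincampoix [5] proved first-order almost everywhere results, for simplex-valued maps and for isotropically Lipschitz maps with strictly convex solid values. A frontier, however, may have smaller dimension than the boundary of the upper image. An almost everywhere statement on that boundary then says nothing about it.

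We answer both questions for cone-convex, compact-valued feasible set maps with $m$ objectives. The Borwein frontier has an integer dimension $q\le m-1$ (Proposition 3.1). For almost every parameter, the second-order formula holds at almost every frontier point with respect to $q$-dimensional measure (Theorem 3.3). The scales are taken one at a time, and the trade-offs are kept in a compact set when $q<m-1$.

The main results are Theorems 4.2 and 4.3. For almost every parameter, the hyperplanes supporting the frontier with positive weights move affinely up to an error of order $\beta\in(1,2]$, except on a set of frontier points of dimension at most
$$q+2-\frac4\beta ,$$
and this bound is sharp. In particular, the best order that can be guaranteed on the whole frontier is $2$ for a point and $4/3$ for a one-dimensional frontier. No order above $1$ can be guaranteed when $q\ge2$. Thus the zero-dimensional case considered in [16] is the only one in which Alexandrov's theorem extends to the whole frontier.

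Section 2 contains definitions and known tools. Section 3 treats the dimension of the frontier and its second-order derivative. Section 4 determines the sharp orders.

## 2. Preliminaries

Let $P=\mathbb R^d$ and $Y=\mathbb R^m$, where $d\ge1$ and $m\ge2$, and put $k=m-1$. Let $K\subseteq Y$ be a pointed closed convex cone with nonempty interior, and let $K^*$ be its dual cone. We write $H^s$ for Hausdorff measure and $\dim_H$ for Hausdorff dimension. Limits of sets are Painlevé–Kuratowski limits. For $T\subseteq P\times Y$, put $T(u)=\{v\mid (u,v)\in T\}$.

Choose linear coordinates $y=(w,\tau)\in\mathbb R^k\times\mathbb R$ in which $(0,1)\in\operatorname{int}K$ and $(0,1)\in\operatorname{int}K^*$. The set of normalized positive weights
$$\Lambda=\{\xi\in\mathbb R^k\mid(\xi,1)\in\operatorname{int}K^*\}$$
is open, bounded and convex, and it contains $0$.

**Definition 2.1** (see [16])**.** A point $y\in A\subseteq Y$ is *Borwein minimal*, written $y\in\operatorname{BoMin}_KA$, if $\operatorname{cl}\operatorname{cone}(A-y)\cap(-K)=\{0\}$.

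**Lemma 2.2** (cf. [3])**.** *Suppose that $A+K$ is convex. Then $y\in\operatorname{BoMin}_KA$ if and only if $y$ minimizes $\langle(\xi,1),\cdot\rangle$ on $A$ for some $\xi\in\Lambda$.*

*Proof.* Sufficiency is immediate. Conversely, let $D=\operatorname{cl}\operatorname{cone}(A-y)$. Since $D\cap(-K)=\{0\}$, the cone $D+K$ is closed and meets $-K$ only at $0$. It contains the closed convex cone $\operatorname{cl}\operatorname{cone}(A+K-y)$. Strictly separating the latter from a compact base of $-K$ gives the weight. □

Throughout the paper we make the following assumption.

**(A)** The set $\Omega\subseteq P$ is open and convex, $F:\Omega\rightrightarrows Y$ has nonempty compact values, and the profile map $G=F+K$ has convex graph.

It holds for $F(p)=f(p,C(p))$ when $f$ is continuous and jointly $K$-convex and $C$ has convex graph and nonempty compact values. The Borwein perturbation map is $\mathcal B(p)=\operatorname{BoMin}_KF(p)$. Define
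$$\varphi(p,\xi)=\min_{(w,\tau)\in F(p)}\big(\tau+\langle\xi,w\rangle\big),\qquad g(p,w)=\min\{\tau\mid(w,\tau)\in G(p)\}.$$

The weighted optimal value $\varphi$ is concave in $\xi$, and it is convex in $p$ for $\xi\in\Lambda$. The function $g$ is finite and convex on $\Omega\times\mathbb R^k$, and $G(p)=\operatorname{epi}g(p,\cdot)$. Moreover, $-\partial_wg(p,w)\subseteq\operatorname{cl}\Lambda$, so $g(p,\cdot)$ is Lipschitz.

A positive weight has the same minimizers on $F(p)$ as on $G(p)$. By Lemma 2.2, $\mathcal B(p)$ therefore consists of the points $y=(w,g(p,w))$ for which the set
$$W(p,y)=\Lambda\cap\big(-\partial_wg(p,w)\big)=\{\xi\in\Lambda\mid\langle(\xi,1),y\rangle=\varphi(p,\xi)\}$$
is nonempty. In that case $W(p,y)$ has the same dimension as $\partial_wg(p,w)$. For a compact set $\Gamma\subseteq\Lambda$, the part of the frontier with trade-offs in $\Gamma$ is
$$\mathcal B_\Gamma(p)=\{y\in\mathcal B(p)\mid W(p,y)\cap\Gamma\ne\emptyset\}.$$

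**Definition 2.3.** Let $\Psi:\Omega\rightrightarrows Y$, $y\in\Psi(p)$ and $\theta\in[0,\infty)$. We call $\Psi$ *$\theta$-semi-differentiable* at $(p,y)$ in the direction $(\bar u,\bar v)$, with derivative $\Delta:P\rightrightarrows Y$, if
$$\frac{\Psi(p+t_n\bar u+s_nu_n)-y-t_n\bar v}{s_n}\longrightarrow\Delta(u),\qquad s_n=\tfrac12t_nr_n, \tag{2.1}$$
whenever $t_n\to0^+$, $r_n>0$, $s_n\to0$, $t_n/r_n\to\theta$ and $u_n\to u$.

**Remark 2.4.** The quotients in (2.1) are the radial-asymptotic quotients of [16, 23]. The value $\theta=1$ gives the parabolic scale, and $\theta=0$ includes the asymptotic scales of Penot [15]. For each $\theta$, (2.1) implies that the corresponding contingent and adjacent derivatives agree, which is proto-differentiability. In [16], one limit is required for all $r_n>0$ together. This already fails for $\Psi(p)=\{p^2\}$ at the origin in the direction $(1,0)$, where the limit is $\{2\theta\}$. For this reason we separate the scales.

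**Lemma 2.5.** *The following facts are known.*

(i) (Alexandrov, see [7]) *A finite convex function on an open convex set has a second-order Taylor expansion almost everywhere.*

(ii) ([10]) *Call a map locally d.c. if each component is locally a difference of convex functions. Compositions of locally d.c. maps on open sets are locally d.c.*

(iii) ([9, 2.10.25]) *If $Z\subseteq\mathbb R^d\times\mathbb R^k$ and $H^{d+q}(Z)=0$, then $H^q(\{w\mid(p,w)\in Z\})=0$ for almost every $p$.*

(iv) ([18, Prop. 4.9]) *If nonempty closed convex sets converge to a nonempty set, then their metric projections converge pointwise.*

(v) ([8, Example 4.6 and Product formula 7.2]) *Suppose that, in a nested construction of compact intervals, each interval of level $j-1$ contains at least $m_j\ge2$ intervals of level $j$, separated by gaps of at least $\epsilon_j$, where $\epsilon_j$ is strictly decreasing. Then the limit set has Hausdorff dimension at least*
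$$\liminf_{j\to\infty}\frac{\log(m_1\cdots m_{j-1})}{-\log(m_j\epsilon_j)}.$$
*Also, $\dim_H(A\times A')\ge\dim_HA+\dim_HA'$ for nonempty compact sets.*

## 3. Dimension and second-order radial-asymptotic derivatives of the Borwein efficient frontier map

We first show that a frontier of small dimension has many supporting weights at each of its points. The qualitative part of this statement is closely related to Schneider's description of the supports of area measures [19, Sect. 4.5]. We give a direct proof, with the uniform radius needed in Section 4.

**Proposition 3.1.** *Assume* (A) *and let $p\in\Omega$. Then $q=q(p):=\dim_H\mathcal B(p)$ belongs to $\{0,\dots,k\}$, and the following hold.*

(i) *For every $y\in\mathcal B(p)$ and $\xi\in W(p,y)$, the set $W(p,y)$ contains a $(k-q)$-dimensional ball with center $\xi$ and radius $4^{-m}\operatorname{dist}(\xi,\partial\Lambda)$.*

(ii) *The set $\mathcal B(p)$ is covered by countably many Lipschitz images of $\mathbb R^q$, and $H^q(\mathcal B(p))>0$. For $H^q$-almost every $y\in\mathcal B(p)$, one has $\dim W(p,y)=k-q$.*

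(iii) *If $q=0$, then $\mathcal B(p)$ is a single point $y$, and $W(p,y)=\Lambda$.*

*Proof.* Let $q$ be the least nonnegative integer with $H^{q+1}(\mathcal B(p))=0$. Since $\mathcal B(p)$ is a nonempty subset of a Lipschitz graph over $\mathbb R^k$, we have $q\le k$ and $H^q(\mathcal B(p))>0$. We prove (i)–(iii) for this integer. The equality $q=\dim_H\mathcal B(p)$ then follows from (ii).

Fix $y=(w,\tau)\in\mathcal B(p)$, and put $N=-\partial_wg(p,w)$. We claim that
$$\text{every face of $N$ that meets $\Lambda$ has dimension at least } k-q. \tag{3.1}$$
Suppose that $\xi_0\in\Lambda$ lies in a face of smaller dimension. Choose a linear subspace $E$ of dimension $q+1$ such that $\xi_0+E$ meets this face only at $\xi_0$. Then $\xi_0$ is an extreme point of $N\cap(\xi_0+E)$.

Let $B\subseteq\Lambda$ be a small closed ball of $\xi_0+E$ centered at $\xi_0$, and let $S$ be its relative boundary. Since $\xi_0\notin\operatorname{conv}(N\cap S)$, there is $a\in E$ with $\langle a,\xi-\xi_0\rangle>0$ on $N\cap S$. The convex function
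$$\psi(\xi)=\tau+\langle\xi,w\rangle-\varphi(p,\xi)$$
is nonnegative, and its zeros in $\Lambda$ are the points of $N\cap\Lambda$. Hence, for a small $\varepsilon>0$ and all $a'$ in a neighborhood of $\varepsilon a$ in $E$, the function $\psi+\langle a',\cdot-\xi_0\rangle$ is positive on $S$. It vanishes at $\xi_0$, so it attains its minimum on $B$ at a relative interior point $\xi'$. Thus $-a'$ is the projection onto $E$ of a subgradient of $\psi$ at $\xi'$.

The minimizers of the weight $\xi'$ form a convex subset of $\mathcal B(p)$. Every subgradient of $\psi$ at $\xi'$ therefore equals $w-w'$ for some $(w',\tau')\in\mathcal B(p)$. Consequently, the projection of $\mathcal B(p)$ onto $E$ has nonempty interior. This contradicts $H^{q+1}(\mathcal B(p))=0$ and proves (3.1).

(i) There is nothing to prove if $q=k$. Otherwise, let $\xi\in N\cap\Lambda$ lie in the relative interior of a face of dimension $j$, and put $R=\operatorname{dist}(\xi,\partial\Lambda)$. We show by induction on $j$ that $N$ contains a $(k-q)$-dimensional ball with center $\xi$ and radius $4^{-j-1}R$.

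Let $\xi'$ be a point of the relative boundary of the face nearest to $\xi$. If $\|\xi-\xi'\|\ge R/2$, the assertion follows from $j\ge k-q$. By (3.1), this case always occurs when $j=k-q$. In the remaining case, $\xi'\in\Lambda$, $\operatorname{dist}(\xi',\partial\Lambda)\ge R/2$, and $\xi'$ lies in a face of smaller dimension. By induction, $N$ contains a $(k-q)$-dimensional ball with center $\xi'$ and radius $4^{-j}R/2$. Averaging this ball with the point $2\xi-\xi'\in N$ gives the required ball.

(ii) The proximal map
$$J_p(z)=\operatorname*{argmin}_{w'}\big\{g(p,w')+\tfrac12\|w'-z\|^2\big\} \tag{3.2}$$
is nonexpansive and equals $w$ on $w-W(p,y)$. A convex set of dimension at least $k-j$ meets one of the countably many $j$-dimensional planes obtained by giving rational values to $k-j$ coordinates. Therefore $\{y\in\mathcal B(p)\mid\dim W(p,y)\ge k-j\}$ is covered by countably many Lipschitz images of $\mathbb R^j$. Apply this with $j=q$ and, if $q\ge1$, with $j=q-1$.

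(iii) If $q=0$, then $W(p,y)$ is open by (i), and it is closed in $\Lambda$. Hence $W(p,y)=\Lambda$, and $\varphi(p,\cdot)$ determines $y$. □

The next proposition extends Alexandrov's theorem to the singular sets of a convex function. The covering of these sets by d.c. surfaces is due to Zajíček [26], and their second-order rectifiability is proved in [1]. The splitting into smooth and sharp variables follows the idea of the $\mathcal U$-Lagrangian [12]. We write $h_D$ for the support function of a set $D$.

**Proposition 3.2.** *Let $g$ be a finite convex function on an open convex subset of $\mathbb R^n$, and put $\Sigma_j=\{x\mid\dim\partial g(x)=n-j\}$. Then $\Sigma_j$ has $\sigma$-finite $H^j$-measure. If $j\ge1$, then $H^j$-almost every $x\in\Sigma_j$ has the following property.*

*After a permutation of coordinates, write $x=(a,b)\in\mathbb R^j\times\mathbb R^{n-j}$. There are maps $\pi$ and $\sigma$ with second-order Taylor expansions at $a$, and a compact convex set $D\subseteq\mathbb R^{n-j}$ with nonempty interior, such that $\pi(a)=b$, $\sigma(a)=g(x)$ and*
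$$g(a',b')=\sigma(a')+h_D\big(b'-\pi(a')\big)+o\big(\|a'-a\|^2+\|b'-\pi(a')\|\big) \tag{3.3}$$
*as $(a',b')\to x$.*

*Proof.* For $j=n$ this is Lemma 2.5(i). Let $j<n$ and $x\in\Sigma_j$. Choose the splitting so that the projection $D$ of $\partial g(x)$ onto the last $n-j$ coordinates has nonempty interior. Choose a rational open box $I\times I'$ containing $x$, with closure in the domain of $g$. Choose rational $\eta_0$ and $\varepsilon>0$ such that $\eta_0$ and all the points $\eta_0+\varepsilon e_i$ belong to $D$. There are only countably many possible choices of these data.

On $I$, define
$$m_\eta(a')=\min_{b'\in\operatorname{cl}I'}\{g(a',b')-\langle\eta,b'\rangle\},\qquad \pi_i=\frac{m_{\eta_0}-m_{\eta_0+\varepsilon e_i}}{\varepsilon},\qquad \sigma=m_{\eta_0}+\langle\eta_0,\pi\rangle .$$
Each $m_\eta$ is convex, so $\pi$ and $\sigma$ are locally d.c. For $\eta\in D$ we have $m_\eta(a)=g(x)-\langle\eta,b\rangle$. Hence $\pi(a)=b$ and $\sigma(a)=g(x)$. In particular, countably many locally Lipschitz graphs over $\mathbb R^j$ cover $\Sigma_j$.

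Consider the locally d.c. functions
$$\omega_\eta=m_\eta+\langle\eta,\pi\rangle-\sigma\quad(\eta\text{ rational}),\qquad \omega=g(\cdot,\pi(\cdot))-\sigma,$$
where $\omega$ is defined on the open set $\pi^{-1}(I')$. At a density point of the zero set of a function, a second-order Taylor polynomial must vanish if it exists. Thus, outside a null subset of $I$, the maps $\pi$ and $\sigma$ have second-order expansions, and each of $\omega,\omega_\eta$ vanishes to second order wherever it vanishes. Discard the graph of $\pi$ over this null set, for every choice of the data. This removes an $H^j$-null set.

At a remaining point $x$, both $\omega(a')$ and $\omega_\eta(a')$ are $o(\|a'-a\|^2)$, for each rational $\eta\in D$. Near $x$,
$$g(a',b')\ge m_\eta(a')+\langle\eta,b'\rangle=\sigma(a')+\langle\eta,b'-\pi(a')\rangle+\omega_\eta(a').$$
Taking the maximum over arbitrarily fine finite rational nets of $D$ gives the lower estimate in (3.3).

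For the upper estimate, let $\eta'$ be the second component of a subgradient of $g$ at $(a',b')$. Then
$$g(a',b')\le\sigma(a')+\omega(a')+\langle\eta',b'-\pi(a')\rangle .$$
Upper semicontinuity of $\partial g$ gives $\operatorname{dist}(\eta',D)\to0$, which completes the proof. □

**Theorem 3.3.** *Assume* (A)*. For almost every $p\in\Omega$, with $q=q(p)$, and for $H^q$-almost every $y\in\mathcal B(p)$, the following holds. Let $T$ be the tangent cone to $\operatorname{gph}G$ at $(p,y)$, and let $L=T\cap(-T)$. Then $L(u)$ is a $q$-dimensional affine subspace for every $u\in P$. Moreover, there is a quadratic map $Q:L\to Y$ such that, for all $(\bar u,\bar v)\in L$ and $\theta\in[0,\infty)$:*

(i) *$F+K$ is $\theta$-semi-differentiable at $(p,y)$ in the direction $(\bar u,\bar v)$, with derivative*
$$\Delta_\theta(u)=T(u)+\theta Q(\bar u,\bar v);$$

(ii) *for every compact $\Gamma\subseteq\Lambda$ whose interior meets $W(p,y)$, the map $\mathcal B_\Gamma$ is $\theta$-semi-differentiable at $(p,y)$ in this direction, with derivative*
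$$\operatorname{BoMin}_K\Delta_\theta(u)=L(u)+\theta Q(\bar u,\bar v); \tag{3.4}$$

(iii) *if $q=m-1$, then* (ii) *holds with $\mathcal B$ in place of $\mathcal B_\Gamma$.*

*Proof.* Apply Proposition 3.2 to $g$ on $\Omega\times\mathbb R^k$. For $0\le i\le k$, let $Z_i$ be the union of the sets $\Sigma_j$ with $j<d+i$ and of the exceptional part of $\Sigma_{d+i}$. Then $H^{d+i}(Z_i)=0$. By Lemma 2.5(iii), for almost every $p$ the section of each $Z_i$ at $p$ is $H^i$-null.

Fix such a $p$. By Proposition 3.1, $H^q$-almost every $y=(w,\tau)\in\mathcal B(p)$ satisfies
$$\dim\partial_wg(p,w)=k-q,\qquad x:=(p,w)\notin Z_q .$$
Since $\partial_wg(p,w)$ is a projection of $\partial g(x)$, the point $x$ lies in some $\Sigma_j$ with $j\le d+q$. Hence $j=d+q$, and (3.3) holds at $x$.

(i) We use the splitting in (3.3), with all derivatives of $\pi$ and $\sigma$ taken at $a$. Let $h=(h_a,\pi'h_a)$, let $t_n,s_n$ be as in Definition 2.3, and let $\zeta_n\to\zeta=(\zeta_a,\zeta_b)$. Since $t_n^2/s_n\to2\theta$, substitution in (3.3) gives
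$$\frac{g(x+t_nh+s_n\zeta_n)-g(x)-t_n\sigma'h_a}{s_n}\longrightarrow \sigma'\zeta_a+\theta\sigma''(h_a,h_a)+h_D\big(\zeta_b-\pi'\zeta_a-\theta\pi''(h_a,h_a)\big). \tag{3.5}$$

For $h=0$, the limit is $g'(x;\zeta)$, whose epigraph is $T$. Since $D$ has nonempty interior,
$$L=\{(h_a,\pi'h_a,\sigma'h_a)\mid h_a\in\mathbb R^{d+q}\}.$$
For general $h$, the epigraph of the limit is $T+\theta Q_0$, where $Q_0=(0,\pi''(h_a,h_a),\sigma''(h_a,h_a))$.

Now return to the coordinates $(p,w,\tau)$. The section $T(0)$ is the epigraph of the support function of $\partial_wg(p,w)$, so its lineality space $L(0)$ has dimension $q$. Since $\dim L=d+q$, the projection $L\to P$ is onto. Choose a linear right inverse, and subtract from $Q_0$ the lift of its $P$-component. The result has the form $(0,Q)$, with $Q$ quadratic on $L$, and $T+\theta Q_0=T+\theta(0,Q)$. The convergence in (3.5) holds for every $\zeta_n\to\zeta$, so the sections of the epigraphs converge as in (2.1). This proves (i).

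(ii) A weight $\xi\in\Lambda$ is bounded below on $T(0)$ exactly when $\xi\in W(p,y)$. By Proposition 3.1(i), $-\xi$ then lies in the relative interior of $\partial_wg(p,w)$, so the set of minimizers is $L(0)$. Also, $T(u)=v+T(0)$ for every $v\in L(u)$. Lemma 2.2 now gives (3.4). Every $\xi\in W(p,y)$ is minimized on $\Delta_\theta(u)$ at all points of (3.4).

Let $A_n\to\Delta_\theta(u)$ be the quotients (2.1) of $G$, and let $A_n'$ be those of $\mathcal B_\Gamma$. Thus $A_n'$ consists of the minimizers on $A_n$ of weights in $\Gamma$. Suppose that $v_n\in A_n'$ converge to $v$ along a subsequence. We may assume that their weights converge to some $\xi\in\Gamma$. Then $v$ minimizes this weight on $\Delta_\theta(u)$, so $v$ belongs to (3.4).

Conversely, let $v$ belong to (3.4), and put $\lambda=(\xi,1)$ with $\xi\in W(p,y)\cap\operatorname{int}\Gamma$. The projection of $v-\lambda$ onto $\Delta_\theta(u)$ is $v$. By Lemma 2.5(iv), its projections $v_n$ onto $A_n$ converge to $v$. The point $v_n$ minimizes $\langle\lambda_n,\cdot\rangle$ on $A_n$, where $\lambda_n=\lambda+v_n-v\to\lambda$. After normalization, these weights eventually lie in $\Gamma$. Hence $v_n\in A_n'$ for large $n$.

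(iii) If $q=k$, then $\partial g(x)$ is a singleton. By upper semicontinuity of $\partial g$, the graphs of $\mathcal B$ and $\mathcal B_\Gamma$ coincide near $(p,y)$. □

Taking $(\bar u,\bar v)=0$ shows that $L$ is the graph of the first-order derivative of $\mathcal B_\Gamma$. Thus the theorem covers all its tangent directions. If $\mathcal B$ is single-valued, as in [16], then $\mathcal B=\mathcal B_\Gamma$ by Proposition 3.1(iii). The next example shows that $\Gamma$ cannot be omitted in general.

**Example 3.4.** Let $Z\subseteq\mathbb R$ be a closed nowhere dense set of positive measure. Choose a smooth function $\varepsilon\ge0$ with zero set $Z$ and $|\varepsilon''|\le1/2$, so that $(\varepsilon')^2\le\varepsilon$. In the standard coordinates, let $K=\mathbb R^2_+$, $C(p)=[0,1]$ and
$$f(p,x)=\big(x,\;p^2+\varepsilon(p)e^{-x}\big).$$
The second component has positive semidefinite Hessian for $x\ge0$, so (A) holds.

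For $p\in Z$ we have $\mathcal B(p)=\{(0,p^2)\}$, while $\mathcal B(p)=F(p)$ for $p\notin Z$. Fix $p\in Z$, take $(\bar u,\bar v)=0$, and choose $u_n\to0$ with $p+s_nu_n\notin Z$. Then $(1,0)$ is a limit of points of the quotients (2.1) of $\mathcal B$. However, $\operatorname{BoMin}_KT(0)=\{0\}$. Thus the formula fails for $\mathcal B$ on a set of parameters of positive measure.

## 4. The sharp order of sensitivity of the Borwein efficient frontier

We now measure the set of exceptional points at each scale between first and second order. The position of the supporting hyperplane with weight $\xi$ is given by $\varphi(\cdot,\xi)$.

**Definition 4.1.** Let $1<\beta\le2$. A point $y\in\mathcal B(p)$ is *regular of order $\beta$* if, for every $\xi\in W(p,y)$, there is $a\in P$ such that
$$\varphi(p+u,\xi)=\varphi(p,\xi)+\langle a,u\rangle+O(\|u\|^\beta)\qquad(u\to0).$$
The set of all other points of $\mathcal B(p)$ is denoted by $E_\beta(p)$.

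For a function $\psi$ on $\Omega$ and a fixed $p$, put
$$S_t\psi=\sum_{i=1}^d\big[\psi(p+te_i)+\psi(p-te_i)-2\psi(p)\big],\qquad \delta_t(\xi)=S_t\varphi(\cdot,\xi).$$
If $a\in\partial_p\varphi(p,\xi)$, convexity gives
$$0\le\varphi(p+u,\xi)-\varphi(p,\xi)-\langle a,u\rangle\le\delta_t(\xi)\qquad\text{for }\|u\|_1\le t. \tag{4.1}$$
Hence $y$ is regular of order $\beta$ exactly when $\delta_t(\xi)=O(t^\beta)$ for all $\xi\in W(p,y)$. It suffices to check this along $t=2^{-j}$.

**Theorem 4.2.** *Assume* (A)*. For almost every $p\in\Omega$, with $q=q(p)$, the following statements hold for all $\beta\in(1,2]$ simultaneously.*

(i) *For every compact $\Gamma\subseteq\Lambda$,*
$$\sup_{\xi\in\Gamma}\delta_t(\xi)=O\big(t^{4/(q+2)}\big).$$
*In particular, $E_\beta(p)=\emptyset$ if $\beta\le4/(q+2)$.*

(ii) *If $\beta>4/(q+2)$, then*
$$\dim_HE_\beta(p)\le q+2-\frac4\beta .$$

(iii) *$H^q(E_2(p))=0$.*

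*Proof.* The idea is that a large second difference at one weight persists on a tube of codimension $q$, while a single convex function controls the integral of all second differences. The square-root width of the tubes is the one familiar from Dudley's approximation of convex bodies [6].

Define
$$M(p,z)=\min_w\big\{g(p,w)+\tfrac12\|w-z\|^2\big\},\qquad \Phi_n(p)=\int_{\|z\|\le n}M(p,z)\,dz .$$
The function $M$ is jointly convex, and $\nabla_zM(p,\cdot)$ is $1$-Lipschitz. Each $\Phi_n$ is finite and convex. By Lemma 2.5(i), almost every $p$ satisfies
$$S_t\Phi_n=O(t^2)\qquad\text{for every }n\in\mathbb N. \tag{4.2}$$
Fix such a $p$, and put $R_t(z)=S_tM(\cdot,z)$. This function is nonnegative on $\mathbb R^k$ and has a $4d$-Lipschitz gradient. Evaluating its quadratic upper bound at $z-\nabla R_t(z)/(4d)$ gives $\|\nabla R_t\|^2\le8dR_t$. Therefore
$$\sqrt{R_t}\ \text{ is Lipschitz with constant }\sqrt{2d}. \tag{4.3}$$

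For all $p'\in\Omega$ and $\xi\in\Lambda$, the inequality $g(p',w')\ge\varphi(p',\xi)-\langle\xi,w'\rangle$ gives
$$M(p',z)\ge\varphi(p',\xi)-\langle\xi,z\rangle-\tfrac12\|\xi\|^2 .$$
Equality holds when $p'=p$, $y=(w,\tau)\in\mathcal B(p)$, $\xi\in W(p,y)$ and $z=w-\xi$. Hence
$$R_t(w-\xi)\ge\delta_t(\xi)\qquad\text{for }\xi\in W(p,y). \tag{4.4}$$

Fix a compact $\Gamma\subseteq\Lambda$. For $0<\delta\le1$, let $X(t,\delta)$ be the set of first components $w$ of the points $y\in\mathcal B(p)$ that have a weight $\xi\in W(p,y)\cap\Gamma$ with $\delta_t(\xi)\ge\delta$.

Take such $y$ and $\xi$. By Proposition 3.1(i), $W(p,y)$ contains a $(k-q)$-dimensional ball centered at $\xi$, whose radius depends only on $m$, $\Lambda$ and $\Gamma$. On this ball $\varphi(p,\cdot)$ is affine, so $\delta_t$ is concave. It is also nonnegative. Thus $\delta_t\ge\delta/2$ on the concentric ball $B'$ of half the radius.

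Put $\rho=\sqrt\delta/(4\sqrt d)$, and let $U_w$ be the $\rho$-neighborhood of $w-B'$ in $\mathbb R^k$. By (4.3) and (4.4), $R_t\ge\delta/8$ on $U_w$. The volume of $U_w$ is at least a constant times $\rho^q$. Consequently,
$$\int_{U_w}R_t(z)\,dz\ge c\,\delta^{1+q/2},$$
where $c>0$ does not depend on $w$, $t$ or $\delta$.

The nonexpansive map $J_p$ in (3.2) equals $w$ on $w-B'$, so it sends $U_w$ into the ball of radius $\rho$ about $w$. Hence $U_w$ and $U_{w'}$ are disjoint if $\|w-w'\|>\sqrt\delta$. All these sets lie in one fixed ball, because $F(p)$ and $\Lambda$ are bounded. By (4.2), for small $t$, every subset of $X(t,\delta)$ with mutual distances greater than $\sqrt\delta$ has at most
$$Ct^2\delta^{-1-q/2} \tag{4.5}$$
elements.

(i) Every $\xi\in\Gamma$ is a weight of some point of $\mathcal B(p)$. If $\delta_t(\xi)>0$, take $\delta=\min\{1,\delta_t(\xi)\}$. Then $X(t,\delta)$ is nonempty, so the number (4.5) is at least $1$. This gives the estimate for small $t$, uniformly in $\xi\in\Gamma$.

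(ii) By (4.5), $X(t,t^\beta)$ is covered by at most $Ct^{2-\beta(1+q/2)}$ balls of radius $t^{\beta/2}$. If $s>q+2-4/\beta$, then
$$\sum_{t=2^{-j}}t^{2-\beta(1+q/2)}\,t^{\beta s/2}<\infty .$$
Therefore the points that belong to $X(t,t^\beta)$ for infinitely many dyadic $t$ form an $H^s$-null set. Let $\Gamma$ run through a countable compact exhaustion of $\Lambda$. By (4.1), the resulting null sets cover the first components of all points of $E_\beta(p)$. Since $g(p,\cdot)$ is Lipschitz, $H^s(E_\beta(p))=0$.

(iii) Let $(p,y)$ be as in Theorem 3.3, and choose $v_i\in L(e_i)$. Part (i) of that theorem, with $r_n=t_n$, gives
$$\operatorname{dist}\big(y\pm tv_i,\;G(p\pm te_i)\big)=O(t^2).$$
Hence $\delta_t(\xi)=O(t^2)$ for every $\xi\in W(p,y)$, and $y\notin E_2(p)$. □

The following theorem shows that the dimension bounds cannot be improved, for any ordering cone.

**Theorem 4.3.** *Let $K$ and $d$ be as in Section 2, let $1\le q\le m-1$, and put $\Omega=(0,1)^d$. There is a continuous jointly $K$-convex map $f$ such that $F(p)=f(p,[0,1]^q)$ satisfies* (A) *and, for every $p\in\Omega$, $\dim_H\mathcal B(p)=q$ and*
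$$\dim_HE_\beta(p)\ge q+2-\frac4\beta\qquad\text{whenever }\max\Big\{1,\frac4{q+2}\Big\}<\beta\le2 .$$

*Proof.* Put $n=\min\{q,2\}$. Call a pair $(\gamma,b)$ *admissible* if $\gamma\in(1,2)$ is rational, $b\ge2$ is an integer, and
$$\alpha:=1-\frac{\log(2b)}{n\log b}\Big(\frac4\gamma-2\Big)>0 .$$

*Step 1: a function with many plateaus.* We use a digit construction in the spirit of Whitney [25]. Fix an admissible pair. Let $\chi$ be a smooth $2b$-periodic function with $\chi=a$ on $[2a,2a+1]$ for $a=0,\dots,b-1$. For an integer $J\ge1$, put $N=b^{nJ}$ and
$$U(x)=\sum_{l=0}^{J-1}\sum_{i=1}^nb^{nl+i-1}\chi\big(x_i/(2b)^l\big),\qquad x\in\mathbb R^q .$$
We have $|U|\le C_bN$. Since $n\le2$, we also have $\|\nabla^2U\|\le C_b$. Here $C_b$ is independent of $J$.

Write $\mu\in\{0,\dots,N-1\}$ in base $b$ as $\mu=\sum_{l,i}a_{il}b^{nl+i-1}$. Then $U(x)=\mu$ whenever
$$x_i\in\sum_{l=0}^{J-1}2a_{il}(2b)^l+[0,1]+(2b)^J\mathbb Z\qquad(i=1,\dots,n). \tag{4.6}$$
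Indeed, $x_i/(2b)^l$ then lies in $[2a_{il},2a_{il}+1]$ modulo $2b$. Set
$$t=N^{-1/(2-\gamma)},\qquad \eta=Nt=t^{\gamma-1},\qquad \rho=\sqrt{\eta t}=t^{\gamma/2},\qquad V(x)=\rho^2\big(U(x/\rho)-N/2\big).$$
After enlarging $C_b$, both $|V|$ and $\|\nabla^2V\|$ are at most $C_b$. On the set (4.6) scaled by $\rho$, the function $V$ equals $\mu\eta t-\eta^2/2$. In each of the first $n$ coordinates, this set consists of intervals of length $\rho$ repeated with period $(2b)^J\rho=\rho^\alpha$.

*Step 2: a convex block.* For $p_1\in\mathbb R$, define
$$h(p_1,x)=\max_{j\in\mathbb Z}\Big\{j\eta p_1-\tfrac12j^2\eta^2+\tfrac12(-1)^jV(x)\Big\}+C_b\|x\|^2 .$$
This is a maximum of jointly convex functions, and $|h(p_1,x)|\le p_1^2/2+C_b(1+\|x\|^2)$.

On the plateau with index $\mu$, the terms $j$ and $j+1$ agree at
$$p_1=c_j:=(j+\tfrac12)\eta+(-1)^j(\mu t-\tfrac12\eta)\in[j\eta,(j+1)\eta].$$
The numbers $c_j$ are nondecreasing in $j$. Hence the slope of the maximum, as a function of $p_1$, jumps by at least $\eta$ at each $c_j$. Given $p_1$, we can choose $j$ and $\mu$ with $|c_j-p_1|\le t$. On that plateau, the second difference of the maximum at $p_1$ with step $2t$ is at least $\eta t=\rho^2$.

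Let $A(p_1)\subseteq\mathbb R^q$ be obtained from this plateau by keeping the middle third of each interval in the first $n$ coordinates. If $x\in A(p_1)$ and $\|x_\pm-x\|\le\rho/3$, then $x_+$, $x_-$ and their midpoint lie in the plateau. Therefore
$$h(p_1+2t,x_+)+h(p_1-2t,x_-)-2h\Big(p_1,\frac{x_++x_-}2\Big)\ge\rho^2 . \tag{4.7}$$

*Step 3: the problem.* Choose a sequence $(\gamma_\nu,b_\nu)$ in which every admissible pair occurs infinitely often, and put $\varepsilon_\nu=2^{-\nu}/(1+C_{b_\nu})$. Then choose the integers $J_\nu$ successively, so large that the corresponding quantities satisfy
$$\varepsilon_\nu\ge t_\nu^{1/\nu},\qquad \rho_\nu\le\rho_{\nu-1}^{\,\nu}\qquad(\nu\ge2). \tag{4.8}$$
The function
$$\psi(p_1,x)=\|x\|^2+\sum_\nu\varepsilon_\nu h_\nu(p_1,x)$$
is finite and jointly convex. Define
$$f(p,x)=\big(x,\,0,\,c\,\psi(p_1,x)\big)\in\mathbb R^q\times\mathbb R^{k-q}\times\mathbb R .$$
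Here $c>0$ is so small that $(-c\zeta,0)\in\Lambda$ for all $\zeta\in\partial_x\psi(p_1,x)$ with $(p_1,x)\in[0,1]^{1+q}$.

The map $f$ is jointly $K$-convex, because $(0,1)\in K$. Each point $f(p,x)\in F(p)$ minimizes the weight $\xi=(-c\zeta,0)$, where $\zeta\in\partial_x\psi(p_1,x)$. Thus (A) holds, and $\mathcal B(p)=F(p)$ has dimension $q$.

*Step 4: irregular points.* Fix $p\in\Omega$ and a large $\nu$. Let $x\in[0,1]^q\cap A_\nu(p_1)$, and take $\zeta$ and $\xi$ as above. Let $x_\pm$ be minimizers for the weight $\xi$ at $p\pm2t_\nu e_1$, and let $x_0$ be their midpoint. Then
$$c^{-1}\delta_{2t_\nu}(\xi)=\psi(p_1+2t_\nu,x_+)+\psi(p_1-2t_\nu,x_-)-2\psi(p_1,x)-2\langle\zeta,x_0-x\rangle .$$
Strong convexity in $x$ gives
$$\psi(p_1,x_0)\ge\psi(p_1,x)+\langle\zeta,x_0-x\rangle+\|x_0-x\|^2 .$$
Using this inequality and the convexity of all the other blocks, we obtain
$$\begin{aligned}c^{-1}\delta_{2t_\nu}(\xi)\ge{}&\|x_+-x\|^2+\|x_--x\|^2\\&+\varepsilon_\nu\big[h_\nu(p_1+2t_\nu,x_+)+h_\nu(p_1-2t_\nu,x_-)-2h_\nu(p_1,x_0)\big].\end{aligned}$$
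The bracket is nonnegative. Either one of the two distances exceeds $\rho_\nu/3$, or (4.7) applies. In both cases,
$$\delta_{2t_\nu}(\xi)\ge\frac c9\,\varepsilon_\nu\rho_\nu^2\ge\frac c9\,t_\nu^{\gamma_\nu+1/\nu}. \tag{4.9}$$

*Step 5: dimension.* Fix an admissible pair $(\gamma,b)$ with $\gamma<\beta$, and let $\nu_1<\nu_2<\cdots$ be the sufficiently large indices at which it occurs. By (4.9), $f(p,x)\in E_\beta(p)$ for every $x$ in
$$X=[0,1]^q\cap\bigcap_jA_{\nu_j}(p_1).$$
The set $X$ is the product of $[0,1]^{q-n}$ and $n$ compact subsets of $[0,1]$. In each of these $n$ coordinates, the intervals of level $j$ have length $\rho_{\nu_j}/3$ and period $\rho_{\nu_j}^\alpha$. Keep only those contained in an interval retained at the previous level. Lemma 2.5(v) applies with
$$m_j=\Big\lfloor\frac{\rho_{\nu_{j-1}}}{3\rho_{\nu_j}^\alpha}\Big\rfloor-1,\qquad \epsilon_j=\tfrac12\rho_{\nu_j}^\alpha,$$
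where $\rho_{\nu_0}:=1$. By (4.8),
$$\log m_{j-1}\sim\alpha|\log\rho_{\nu_{j-1}}|,\qquad -\log(m_j\epsilon_j)\sim|\log\rho_{\nu_{j-1}}| .$$
So each of the $n$ factors has dimension at least $\alpha$. Since $f(p,\cdot)$ does not decrease distances,
$$\dim_HE_\beta(p)\ge n\alpha+q-n=q-\frac{\log(2b)}{\log b}\Big(\frac4\gamma-2\Big).$$

The assumption on $\beta$ says that $4/\beta-2<n$. Hence $(\gamma,b)$ is admissible for all rational $\gamma<\beta$ close to $\beta$ and all large $b$. Letting $b\to\infty$ and $\gamma\uparrow\beta$ completes the proof. □

**Remark 4.4.**

(i) In Theorem 4.3, $E_2(p)$ has full dimension $q$ for every $p$. By the proof of Theorem 4.2(iii), the conclusion of Theorem 3.3 fails at each point of this set. Thus, for $q\ge1$, its exceptional set cannot be taken to have dimension smaller than $q$.

(ii) If $F(p)=f(p,C(p))$ and $f(p,\cdot)$ is locally Lipschitz, then $q(p)$ is at most the number of decision variables. Under (A), the order $4/3$ therefore holds on the whole frontier, for almost every parameter, in problems with one decision variable and any number of objectives. It also holds in all problems with two objectives. By Theorem 4.3, it is optimal in both classes.

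(iii) For $q=m-1$, and for single-valued $\mathcal B$, Theorem 3.3 is a direct consequence of Alexandrov's theorem. Its new content lies in the remaining cases. In comparison with [2, 16, 24], it needs no smooth data, recession condition, directional compactness or total ordering. In return, it assumes convexity and does not apply at a prescribed point.

(iv) The pointwise Hölder spectrum of convex functions was studied in [4]. Theorems 4.2 and 4.3 concern a different quantity: regularity in the parameter alone, at a typical parameter, simultaneously over the frontier. The endpoint $\beta=1$ is related to the directions of segments on convex surfaces studied in [14], and it is not treated here.
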